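# Access Structures with a Polynomial Quantum Advantage in Secret Sharing and Symmetric Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum communication can double the rates of secret sharing (SS) and of symmetric private information retrieval (SPIR). The characterization of Hayashi and Song implies that linear quantum protocols never gain more than this factor. We show that without linearity the gain is unbounded. We construct access structures on $N$ participants for which a quantum protocol exceeds the rate of every classical protocol, linear or not and of any message length, by a factor $\Omega(N^{\varepsilon})$ with $\varepsilon=8\cdot10^{-6}$. For SPIR, the access structure is non-perfect, and the protocol has classical queries, no entanglement, exact secrecy, and arbitrarily small decoding error. For SS, the access structure is perfect, the protocol has zero error, and each share is at most four times as long as the secret. Both protocols need long messages. They rest on a Fourier transform that turns a classical distribution into a quantum realization of its dual polymatroid. The same idea shows that the share sizes of entanglement-assisted SS are invariant under duality of access structures.

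## I. Introduction

Secret sharing (SS) [1] and symmetric private information retrieval (SPIR) [2] both protect information by distributing it. In SS, qualified sets of players recover a secret from their shares, and forbidden sets learn nothing. In SPIR, a user recovers one file, and nothing else, from the answers of any qualified set of servers, while forbidden sets of servers do not learn which file was requested. In both tasks the *rate* is the length of the message divided by the total length of the shares or answers. A basic question is how much quantum communication can improve it.

The known improvement is the factor two of dense coding. Gottesman [3] showed that a quantum share can be half as long as a classical secret. For SPIR with $N$ servers of which $t$ collude, Song and Hayashi [4] obtained the quantum capacity $\min\{1,2(N-t)/N\}$, against the classical value $(N-t)/N$. Hayashi and Song [5] explained this factor for general access structures. They proved that a linear quantum protocol for a classical message, with or without entanglement assistance, is secure exactly when an associated classical linear protocol is secure. The classical protocol has two symbols in place of each qudit. Hence a linear quantum protocol has at most twice the best classical rate.

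This paper asks whether the factor two belongs to the tasks or only to linear protocols. **We prove that no constant bounds the quantum advantage in either task: for suitable access structures it grows polynomially with the number of participants.** To our knowledge, no factor larger than two had been proved for the rate of either task.

The closest quantum results concern conditional disclosure of short secrets. Girish, May, Orshansky, and Waddell [7] separated the classical and quantum costs for a promise function under perfect correctness. May [8] presents a protocol giving polylogarithmic quantum shares for forbidden-graph access structures. It improves on the known classical constructions, but it is not accompanied by a classical lower bound. Neither result gives an unbounded advantage in rate, because classical conditional disclosure has constant rate for long secrets [9]. Table I summarizes the comparison.

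**Table I. Quantum advantages in SS and SPIR**

| | task | advantage | compared with |
|---|---|---|---|
| [3], [4] | threshold SS, SPIR | 2, in rate | all classical protocols |
| [5] | linear SS and SPIR, general structures | at most 2, in rate | linear classical protocols |
| [8] | forbidden-graph SS | asymptotic, for short secrets | known classical constructions |
| This paper | SS and SPIR, particular structures | $\Omega(N^\varepsilon)$, in rate | all classical protocols |

The source of our advantage is duality. Kaced [10] showed that the dual of an entropy function can violate a valid information inequality, and Csirmaz [11] applied this to almost perfect SS. The paper [12] separates an access structure from its dual for perfect SS. It also describes a general approximation theorem of Peng and a polynomial duality gap of Lasri. We know these last two works only through that account. All of these results are classical, and we do not claim the existence of a classical duality gap as new. Our starting point is that a quantum system *can* realize the dual of an entropy function.

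The proof has three parts. First, we amplify a five-variable example by a product modelled on the lexicographic product of Blasiak, Kleinberg, and Lubetzky [13]. This gives a broadcast problem with independent keys in which a quantum message is polynomially shorter than a classical one. Second, a classical dealer is free to correlate the keys, so we must show that this does not help. We do so by placing polynomially many copies of the problem along mutually tangent parabolas. Third, the conversion from SS to SPIR in [5], [6] needs linearity. We therefore design a linear SPIR protocol whose long answers can be compressed locally into short quantum states.

The remainder of the paper is organized as follows. Section II fixes notation, and Section III describes the models. Section IV states the results. Section V constructs the underlying matroids. Section VI defines the access structures and proves the classical converse. Sections VII and VIII give the quantum SPIR and SS protocols. Section IX concludes. The appendices prove three existence lemmas.

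## II. Preliminaries

All random variables and quantum systems are finite, and logarithms are binary. We write $[n]=\{1,\dots,n\}$ and $X_A=(X_v)_{v\in A}$, and $h$ is the binary entropy. For binary strings, $c\cdot y$ is the inner product modulo 2. We identify $\mathbb F_2^\ell$ with the field $\mathbb F_{2^\ell}$.

### A. Access structure

An *access structure* is a pair $(\mathfrak A,\mathfrak B)$ of disjoint nonempty families of subsets of the participants, where $\mathfrak A$ is closed upward and $\mathfrak B$ is closed downward. It is *perfect* if every subset belongs to one of the two families. Its *dual* is $(\{B^c:B\in\mathfrak B\},\{A^c:A\in\mathfrak A\})$.

### B. Set functions and information quantities

For a function $f$ on the subsets of $V$ with $f(\emptyset)=0$, put
$$f(v|I)=f(I\cup\{v\})-f(I),\qquad f(u;v|I)=f(u|I)-f(u|I\cup\{v\}).$$
We call $f$ *entropic* if $f(I)=H(X_I)$ for some random variables. We call it *almost entropic* if it is a limit of entropic functions divided by positive integers. Sums of entropic functions are entropic, so the almost entropic functions form a closed convex cone. In particular, $I\mapsto H(X_I|W)$ is almost entropic.

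A *matroid* is an integer-valued, monotone, submodular function $\rho$ with $\rho(\emptyset)=0$ and $\rho(\{v\})\le1$. Its *rank* is $\rho(V)$. A set $A$ is *spanning* if $\rho(A)=\rho(V)$.

We call $\gamma$ *co-entropic* if
$$\gamma(I)=\sum_{v\in I}w_v-H(X_I\,|\,X_{V\setminus I},W)\tag{1}$$
for some random variables $X_v,W$ and real numbers $w_v$. For disjoint $I$ and $A$, the chain rule gives
$$\gamma(I\cup A)-\gamma(I)=\sum_{v\in A}w_v-H(X_A\,|\,X_{V\setminus(I\cup A)},W).\tag{2}$$
Hence the left side of (2), as a function of the subsets $A$ of a fixed set disjoint from $I$, is again co-entropic. Merging elements into blocks also preserves the property.

## III. Models

We use the models of [5], with an added error parameter $\eta$. Secrecy is always exact.

### A. SS protocols

A classical-quantum SS (CQSS) protocol encodes a secret $s\in[\mathsf m]$, $\mathsf m\ge2$, into a state $\rho_s$ on $\mathcal D_1\otimes\cdots\otimes\mathcal D_N$. It is $(\mathfrak A,\mathfrak B)$-secure with error $\eta$ if the following conditions hold.

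- **Correctness:** For each $A\in\mathfrak A$, a measurement on the shares of $A$ outputs $s$ with probability at least $1-\eta$, for every $s$.
- **Secrecy:** For each $B\in\mathfrak B$, the state of the shares of $B$ does not depend on $s$.

The rate is
$$R=\frac{\log\mathsf m}{\sum_j\log\dim\mathcal D_j}.\tag{3}$$
A classical SS (CSS) protocol is one whose shares are classical. In a quantum-quantum SS (QQSS) protocol, the secret is a quantum state.

In an entanglement-assisted SS (EASS) protocol, the end-user holds a system $E$ entangled with the dealer beforehand. Both conditions then refer to the shares together with $E$, and $E$ is not counted in (3). By Uhlmann's theorem, the dealer can produce a family of states on $\mathcal D_1\otimes\cdots\otimes\mathcal D_N\otimes E$ in this way exactly when their marginals on $E$ coincide.

### B. SPIR protocols

Each of $N$ servers holds files $M_1,\dots,M_{\mathsf f}\in[\mathsf m]$, where $\mathsf f,\mathsf m\ge2$. The servers share randomness, and possibly entanglement, independent of the user. To retrieve $M_K$, the user sends a random classical query $Q_j$ to server $j$, which returns a system $\mathcal D_j$. This is a classical-quantum SPIR (CQSPIR) protocol. It is $(\mathfrak A,\mathfrak B)$-secure with error $\eta$ if the following conditions hold.

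- **Correctness:** For each $A\in\mathfrak A$, each $K$, each possible query, and all files, the user recovers $M_K$ from the answers of $A$ with probability at least $1-\eta$.
- **User secrecy:** For each $B\in\mathfrak B$, the distribution of $Q_B$ does not depend on $K$.
- **Server secrecy:** For fixed $K$ and a fixed possible query, the joint state of the answers depends on the files only through $M_K$.

The rate is again (3). A classical SPIR (CSPIR) protocol is one in which all systems are classical.

## IV. Main results

Throughout, $\varepsilon=8\cdot10^{-6}$. We have not optimized this constant. The classical protocols in the following statements may be nonlinear and may have any message size. The quantum protocols use sufficiently long messages.

**Theorem 1.** *For infinitely many $N$ there is a non-perfect access structure on $N$ servers with the following property. For every $\mathsf f\ge2$ and every $\eta>0$, there is a secure CQSPIR protocol with error $\eta$ that uses no prior entanglement, and whose rate is at least $N^\varepsilon$ times the rate of every secure CSPIR protocol with error $1/20$.*

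**Theorem 2.** *For infinitely many $N$ there is a perfect access structure on $N$ players with the following properties.*

- **(A1)** *For arbitrarily large $\ell$, there is a secure zero-error CQSS protocol for $\ell$-bit secrets in which each share has at most $4\ell$ qubits.*
- **(A2)** *In every secure CSS protocol with error $1/20$, the average share is at least $N^\varepsilon$ times as long as the secret.*

Even sharing a quantum state can be much cheaper than sharing a classical secret classically.

**Corollary 1.** *For infinitely many $N$ there is a perfect access structure on $N$ players that satisfies (A2) and has, for arbitrarily large $\ell$, a secure zero-error QQSS protocol for $\ell$-qubit secrets with shares of at most $8\ell$ qubits.*

The next theorem isolates the mechanism behind these results.

**Theorem 3.** *If an access structure has a secure zero-error EASS protocol, then so does its dual, with the same secret size and the same share dimensions.*

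**Remark 1.** A non-Shannon inequality is unavoidable in Theorem 2. Given a zero-error CQSS protocol, add $\log\dim\mathcal D_j$ to the von Neumann entropy of every set containing share $j$. The result is monotone and submodular, satisfies the entropy conditions of the access structure, and assigns at most $2\log\dim\mathcal D_j$ to share $j$. Thus any converse that uses only these properties also holds for quantum shares, up to a factor two.

## V. Matroids that are far from co-entropic

### A. Five variables

For a set function $f$ on $[5]$, define
$$\begin{aligned}\Delta(f)={}&f(1;2|45)+f(1;2|35)+f(3;4|125)\\&+f(1;2|34)+f(1;5|34)+f(2;5|34)-f(1;2|345).\end{aligned}$$
The following lemma is a quantitative form of Kaced's theorem. Its example is modelled on those of [10], [11].

**Lemma 1.** *Every co-entropic $\gamma$ on $[5]$ has $\Delta(\gamma)\ge0$. There is an integer-valued almost entropic function $r$ on $[5]$ with $\Delta(r)\le-88$ and $12000\le r([5])\le18000$.*

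*Proof.* Makarychev, Makarychev, Romashchenko, and Vereshchagin [14] proved that any five random variables satisfy
$$\begin{aligned}I(X_1;X_2)\le{}&I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4)\\&+I(X_1;X_2|X_5)+I(X_1;X_5|X_2)+I(X_2;X_5|X_1).\end{aligned}\tag{4}$$
By (2), $\gamma(u;v|C)=I(X_u;X_v|X_{C'},W)$ with $C'=[5]\setminus(C\cup\{u,v\})$. So $\Delta(\gamma)\ge0$ is (4) conditioned on $W$.

Next, let $X_1,X_2,X_5$ be independent bits, with $X_1,X_2$ uniform and $\Pr[X_5=1]=1/3$. Put
$$X_3=X_1X_2X_5,\qquad X_4=(1-X_1)(1-X_2)X_5.$$
Their entropy function $f_0$ satisfies
$$f_0(1;2|45)=f_0(1;2|35)=\tfrac14\big(\log3-\tfrac43\big),$$
$$f_0(1;2|34)=\tfrac56\big(1-h(\tfrac25)\big),\qquad f_0(1;2|345)=\tfrac16,$$
and the other three terms of $\Delta(f_0)$ vanish. Therefore
$$\Delta(f_0)=\tfrac16\log\tfrac{2916}{3125},\qquad 6000\,\Delta(f_0)<-99.$$

It remains to round. For nonempty $T\subset[5]$, let $u_T(A)=1$ if $A$ meets $T$, and $u_T(A)=0$ otherwise. These 31 functions are entropic and form a basis of the set functions. Write $f_0=\sum_T\lambda_Tu_T$ and set
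$$r=\sum_T\lceil6000\lambda_T\rceil u_T=6000f_0+\sum_T\theta_Tu_T,\qquad0\le\theta_T<1.$$
This function is integer-valued and almost entropic.

The quantity $u_T(i;j|C)$ is $1$ if $T$ contains $i,j$ and avoids $C$, and is $0$ otherwise. Hence rounding adds at most $2+2+1+2+2+2=11$ to $\Delta$. Finally, $f_0([5])=2+h(1/3)$ lies between $2$ and $2.92$, and rounding adds at most 31 to $6000f_0([5])$. ∎

### B. Amplification

Fix this $r$ and put $d=r([5])$. Let $V_0$ have one element, with $\rho_0(V_0)=1$. Define $V_{k+1}=[5]\times[d]\times V_k$ and
$$\rho_{k+1}(A)=\min_{U\subset[5]}\Big\{d^k\,r(U)+\sum_{j\notin U}\sum_{i=1}^d\rho_k(A_{j,i})\Big\},\tag{5}$$
where $A_{j,i}=\{v:(j,i,v)\in A\}$.

**Lemma 2.** *The function $\rho_k$ is an almost entropic matroid of rank $d^k$ on $(5d)^k$ elements.*

Lemma 2 is shown in Appendix A.

**Lemma 3.** *Let $\gamma$ be co-entropic on $V_k$ and let $\alpha\ge0$. If $\gamma(v|I)\ge\alpha\rho_k(v|I)$ for all $I$ and all $v\notin I$, then $\gamma(V_k)\ge\alpha(d+12)^k$.*

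*Proof.* The case $k=0$ is immediate. Assume the statement for $k$, let $\gamma$ satisfy the hypothesis on $V_{k+1}$, and put $\kappa=\alpha(d+12)^k$. For $U\subset[5]$, write $V^U=U\times[d]\times V_k$.

Fix $U$, an element $j\notin U$, and an integer $1\le i\le r(j|U)$. Put $I=V^U\cup(\{j\}\times[i-1]\times V_k)$. For every subset $A$ of the copy $\{(j,i)\}\times V_k$, we claim that
$$\rho_{k+1}(I\cup A)=d^k\,r(U)+(i-1)d^k+\rho_k(A).\tag{6}$$
The choice $U$ in (5) attains the right side, which is at most $d^kr(U\cup\{j\})\le d^{k+1}$. A choice that omits an element of $U$ gives at least $d^{k+1}$. A choice containing $U\cup\{j\}$ gives at least $d^kr(U\cup\{j\})$. A choice containing $U$ but not $j$ is no better than $U$, since $r$ is monotone. This proves (6).

By (2) and (6), the induction hypothesis applies to $A\mapsto\gamma(I\cup A)-\gamma(I)$. So adding the copy $(j,i)$ to $I$ raises $\gamma$ by at least $\kappa$. We sum over $i$ and use the monotonicity of $\gamma$ for the remaining copies. The co-entropic function $\gamma'(U)=\gamma(V^U)$ then satisfies $\gamma'(j|U)\ge\kappa\,r(j|U)$.

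Thus $e=\gamma'-\kappa r$ is monotone with $e(\emptyset)=0$, and all its increments lie in $[0,e([5])]$. Each of the seven terms of $\Delta(e)$ is a difference of two increments. Lemma 1 gives
$$0\le\Delta(\gamma')=\kappa\Delta(r)+\Delta(e)\le-88\kappa+7e([5]).$$
Hence $\gamma(V_{k+1})=\kappa d+e([5])\ge\kappa(d+12)$. ∎

From now on we fix $k\ge1$, and write $\rho=\rho_k$, $n=(5d)^k$, and $V=V_k=[n]$.

## VI. Access structures and classical converse

### A. Lifting along parabolas

Let $(\mathfrak A_0,\mathfrak B_0)$ be an access structure on $[L]$ with $L\ge n$, and let $g\ge1$. Consider the $L^6$ integer polynomials
$$\mathcal P=\{a+bt+ct^2:\ 0\le a<L^3,\ 0\le b<L^2,\ 0\le c<L\}.$$
For $p\in\mathcal P$ and $j\in[L]$, put $p\langle j\rangle=(j,p(j),p'(j))$. Let $\mathcal K$ be the set of all these triples. Since $0\le p(j)<3L^3$ and $0\le p'(j)<3L^2$, we have $|\mathcal K|\le9L^6$.

The participants are one *key holder* for each element of $\mathcal K$, and disjoint *groups* $G_p$ of $g$ members, one for each $p\in\mathcal P$. Their number satisfies
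$$L^6\le N\le(9+g)L^6.\tag{7}$$
For a set $A$ of participants, let $A^p=\{j:p\langle j\rangle\in A\}$.

**Definition 1.** The *lift* $(\mathfrak A,\mathfrak B)$ of $(\mathfrak A_0,\mathfrak B_0)$ is defined as follows.

- $A\in\mathfrak A$ if $A$ meets two different groups, or if $G_p\subset A$ and $A^p\in\mathfrak A_0$ for some $p$.
- $B\in\mathfrak B$ if $B$ meets at most one group, and $B^p\in\mathfrak B_0$ whenever $G_p\subset B$.

The lift is an access structure, and it is perfect exactly when $(\mathfrak A_0,\mathfrak B_0)$ is.

The next lemma says that the keys along a typical parabola are nearly independent given the keys below it. Conditioning is a standard way to remove correlations (see, e.g., [15]). Here it is achieved with only polynomially many tuples.

**Lemma 4.** *Let $X_0$ and $(X_u)_{u\in\mathcal K}$ be arbitrary random variables, and put $Y^p_j=X_{p\langle j\rangle}$. Let $Z_p$ consist of $X_0$ and all $X_{(j,y,z)}$ with $y<p(j)$. Then*
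$$\sum_{p\in\mathcal P}\sum_{j=1}^LI\big(Y^p_j;Y^p_{[L]\setminus\{j\}}\,\big|\,Z_p\big)\le\sum_{u\in\mathcal K}H(X_u).$$

*Proof.* Fix $u=(j,y,z)$. The polynomials with $p\langle j\rangle=u$ differ from one another by multiples of $(t-j)^2$. List them as $p_1,p_2,\dots$ by increasing coefficient of $t^2$. Then $p_{i+1}$ equals $p_i$ at $j$ and is strictly larger elsewhere. Hence $Z_{p_{i+1}}$ contains both $Z_{p_i}$ and $Y^{p_i}_{[L]\setminus\{j\}}$, and
$$I\big(X_u;Y^{p_i}_{[L]\setminus\{j\}}\,\big|\,Z_{p_i}\big)\le H(X_u|Z_{p_i})-H(X_u|Z_{p_{i+1}}).$$
For the last polynomial we use the bound $H(X_u|Z_{p_i})$. The sum over $i$ telescopes to at most $H(X_u)$. Summing over $u$ proves the lemma. ∎

### B. Converse

We impose the following condition on $(\mathfrak A_0,\mathfrak B_0)$.

- **(B1)** Whenever $I\subset V$ and $v\in V$ satisfy $\rho(v|I)=1$, there is a set $B\in\mathfrak B_0$ with $B\cap I=\emptyset$ and $B\cup\{v\}\in\mathfrak A_0$.

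**Proposition 1.** *Assume (B1). Let $S$, $X_0$, and one variable $X_u$ for each participant of the lift satisfy*
$$H(S|X_B,X_0)-H(S|X_A,X_0)\ge\tfrac12H(S)\qquad(A\in\mathfrak A,\ B\in\mathfrak B).\tag{8}$$
*Then the sum of $H(X_u)$ over the participants is at least $\frac13L^6(d+12)^kH(S)$.*

*Proof.* Fix $p$ and write $Y_j=Y^p_j$. Define $\gamma$ on $V$ by (1), using the variables $Y_v$ and
$$W=(S,X_{G_p},Z_p,Y_{[L]\setminus V}),\qquad w_v=H(Y_v|Z_p).$$
By (2), for $v\notin I$,
$$\gamma(v|I)=I\big(Y_v;\,S,X_{G_p},Y_{[L]\setminus(I\cup\{v\})}\,\big|\,Z_p\big)\ge0.$$

Suppose that $\rho(v|I)=1$, and take $B$ from (B1). Necessarily $v\notin B$. Let $\hat B$ consist of $G_p$, the key holders appearing in $Z_p$, and the holders $p\langle j\rangle$ with $j\in B$. No holder appearing in $Z_p$ has the form $p\langle j\rangle$, so $\hat B^p=B$. Thus $\hat B\in\mathfrak B$ and $\hat B\cup\{p\langle v\rangle\}\in\mathfrak A$. The chain rule and (8) give
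$$\gamma(v|I)\ge I(Y_v;S\,|\,X_{\hat B},X_0)\ge\tfrac12H(S).$$
Lemma 3 now yields $\gamma(V)\ge\frac12(d+12)^kH(S)$.

On the other hand,
$$\begin{aligned}H(Y_V|W)&\ge H(Y_V|Z_p,Y_{[L]\setminus V})-H(S)-H(X_{G_p})\\&\ge\sum_{v\in V}H(Y_v|Z_p,Y_{[L]\setminus\{v\}})-H(S)-H(X_{G_p}).\end{aligned}$$
Substituting this into $\gamma(V)=\sum_vH(Y_v|Z_p)-H(Y_V|W)$, we obtain
$$\big(\tfrac12(d+12)^k-1\big)H(S)\le H(X_{G_p})+\sum_{v\in V}I\big(Y_v;Y_{[L]\setminus\{v\}}\,\big|\,Z_p\big).$$
The left side is at least $\frac13(d+12)^kH(S)$. Sum over $p$ and apply Lemma 4. ∎

**Corollary 2.** *Assume (B1). Every secure CSS or CSPIR protocol with error $1/20$ for the lift has rate*
$$R\le\frac{3}{L^6(d+12)^k}.\tag{9}$$

*Proof.* For a CSS protocol, take $S$ uniform and $X_0$ constant. Secrecy gives $H(S|X_B)=\log\mathsf m$. Fano's inequality gives
$$H(S|X_A)\le h(\tfrac1{20})+\tfrac1{20}\log\mathsf m\le\tfrac12\log\mathsf m.$$
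So (8) holds, and (9) follows.

For a CSPIR protocol we use the conversion of [6]. Fix a query $q$ that is possible for $K=1$. Let $M_1$ be the secret, fix the other files, and take the answers as shares. Correctness is inherited.

For $B\in\mathfrak B$, user secrecy provides a query $q'$ that is possible for $K=2$ and has $q'_B=q_B$. The answers of $B$ have the same distribution under $q$ and $q'$. By server secrecy for $q'$, this distribution does not depend on $M_1$. We thus obtain a secure CSS protocol of the same rate. ∎

In both applications below, $N\le640n^7\le640\cdot10^{35k}$. Also $1+12/d\ge1+1/1500>10^{35\varepsilon}$. Therefore
$$(1+12/d)^k/N^\varepsilon\to\infty\qquad(k\to\infty).\tag{10}$$

## VII. Quantum SPIR protocol

### A. Quantum compression with side information

**Lemma 5.** *For every $\eta\in(0,1)$ and for arbitrarily large $\ell$, there is a distribution $\mu$ on $(\mathbb F_2^\ell)^V$ with the following properties.*

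- **(C1)** *Its support has at most $2^{2d^k\ell}$ elements.*
- **(C2)** *Whenever $\rho(v|I)=1$, the marginal $\mu_{I\cup\{v\}}$ is within total variation distance $\eta/2$ of the product of $\mu_I$ and the uniform distribution on $\mathbb F_2^\ell$.*

Lemma 5 is shown in Appendix C. For $y\in(\mathbb F_2^\ell)^V$, define
$$|\phi(y)\rangle=\sum_c\sqrt{\mu(c)}\,(-1)^{c\cdot y}|c\rangle.$$
By (C1), this state can be stored in $2d^k\ell$ qubits. Phase encodings of this kind are familiar from one-way communication [16].

**Lemma 6.** *Let $\rho(v|I)=1$ and $T=V\setminus(I\cup\{v\})$. There is a measurement, depending on $y$ only through $y_T$, that outputs $y_v$ from $|\phi(y)\rangle$ with probability at least $1-\eta$, for every $y$.*

*Proof.* Embed the state in the tensor product of the registers $c_w$, $w\in V$, and remove the known phase $(-1)^{c_T\cdot y_T}$. The state becomes
$$\sum_{c_I,c_v}\sqrt{\mu(c_I,c_v)}\,(-1)^{c_I\cdot y_I+c_v\cdot y_v}|c_I,c_v\rangle|\chi(c_I,c_v)\rangle,$$
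where the unit vectors $|\chi(c_I,c_v)\rangle$ do not depend on $y$. A controlled unitary resets the last register, which we discard.

The inner product of the remaining state with
$$\Big(\sum_{c_I}\sqrt{\mu(c_I)}(-1)^{c_I\cdot y_I}|c_I\rangle\Big)\otimes\Big(2^{-\ell/2}\sum_{c_v}(-1)^{c_v\cdot y_v}|c_v\rangle\Big)$$
equals $\sum_{c_I,c_v}\sqrt{\mu(c_I,c_v)\,\mu(c_I)2^{-\ell}}$. By (C2) and $\sqrt{ab}\ge\min\{a,b\}$, this is at least $1-\eta/2$. Measuring $c_v$ in the Hadamard basis therefore gives $y_v$ with probability at least $(1-\eta/2)^2\ge1-\eta$. ∎

### B. A compressible linear protocol

Take $L=2n$ and $g=1$. We call the only member of $G_p$ *server $p$*. Let $\mathfrak A_0$ consist of the supersets of the sets
$$A_{I,v}=[2n]\setminus(I\cup\{n+v\}),\qquad I\subset V,\ v\in V,\ \rho(v|I)=1.$$
Let $\mathfrak B_0$ consist of the sets that contain neither $v$ nor $n+v$, for some $v\in V$. Each $A_{I,v}$ meets every pair $\{w,n+w\}$, so the two families are disjoint. The set $V$ belongs to neither, so the structure is non-perfect. Condition (B1) holds with $B=A_{I,v}\setminus\{v\}$. Let $(\mathfrak A,\mathfrak B)$ be the lift.

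Take $\ell$ from Lemma 5 with $2^\ell>L^6$, and choose distinct nonzero $\alpha_p\in\mathbb F_{2^\ell}$. Consider the following linear sharing of $s\in\mathbb F_{2^\ell}$, with independent uniform symbols $\xi$ and $x_u$, $u\in\mathcal K$. Key holder $u$ receives $x_u$. Server $p$ receives
$$y_p=\big(x_{p\langle v\rangle}+x_{p\langle n+v\rangle}\big)_{v\in V},\qquad z_p=s+\sum_{v\in V}x_{p\langle n+v\rangle},\qquad t_p=s+\alpha_p\xi.\tag{11}$$
Write the vector of all shares as $Fs+G\zeta$, where $\zeta=(x,\xi)$. Let $P_B$ select the rows belonging to $B$.

**Lemma 7.** *For every $B\in\mathfrak B$, we have $P_BF\in\operatorname{Im}P_BG$.*

*Proof.* If $B$ contains only key holders, then $P_BF=0$. Otherwise $B$ contains exactly one server $p$, and it contains neither $p\langle v\rangle$ nor $p\langle n+v\rangle$ for some $v$. Add $1$ to each of $s$, $x_{p\langle v\rangle}$, and $x_{p\langle n+v\rangle}$, and add $\alpha_p^{-1}$ to $\xi$. In characteristic two, this leaves all shares of $B$ unchanged. ∎

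The following protocol is the standard linear SPIR protocol of [5], [6] for $(G,F)$, with a quantum compression added at each server $p$.

**Protocol 1: CQSPIR protocol**

- **STEP 1. Preparation:** The servers share a uniform vector $\zeta$.
- **STEP 2. User's encoding:** The user draws a uniform matrix $U$ and forms $Q=Fe_K^{T}+GU$, where $e_K$ is the $K$-th unit vector of length $\mathsf f$. Each server receives its own rows of $Q$.
- **STEP 3. Servers' encoding:** Each server computes its own rows of $Q\vec M+G\zeta$, where $\vec M=(M_1,\dots,M_{\mathsf f})^T$. A key holder sends its symbol. Server $p$, whose rows are $(y_p,z_p,t_p)$, sends $|\phi(y_p)\rangle$, $z_p$, and $t_p$.
- **STEP 4. Decoding:** If two servers $p_1\ne p_2$ respond, the user solves for $M_K$ from $t_{p_1}$ and $t_{p_2}$. Otherwise, the responding set $A\in\mathfrak A$ contains a server $p$ with $A^p\supset A_{I,v}$ for some $(I,v)$. The user obtains $y_{p,v}$ by Lemma 6 and solves (11) for $s=M_K$.

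*Proof of Theorem 1.* By Lemma 7, the columns of $P_BQ$ are independent and uniform on $\operatorname{Im}P_BG$, for every $K$. This is user secrecy.

For fixed files and a fixed query,
$$Q\vec M+G\zeta=FM_K+G(U\vec M+\zeta)$$
is distributed as a fresh sharing of $M_K$. The answers are obtained from it by a fixed channel. This gives server secrecy.

In the first case of STEP 4, decoding is exact. In the second case, the user knows $x_{p\langle w\rangle}$ for $w\in V\setminus I$ and $x_{p\langle n+w\rangle}$ for $w\in V\setminus\{v\}$. Hence the user knows $y_{p,w}$ for $w\notin I\cup\{v\}$, and Lemma 6 gives $y_{p,v}$ with error at most $\eta$. Together with $x_{p\langle v\rangle}$, this determines $x_{p\langle n+v\rangle}$, the only unknown key in $z_p$. So the protocol is correct.

Every answer fits in $(2d^k+2)\ell\le3d^k\ell$ qubits, and $N\le10L^6$ by (7). The rate is therefore at least $1/(30L^6d^k)$, even if all answers are padded to a common dimension. By (9), it exceeds every classical rate by a factor of at least $(1+12/d)^k/90$. By (10), this is at least $N^\varepsilon$ for large $k$. ∎

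## VIII. Quantum SS protocols

### A. Duality of EASS protocols

The proof of Theorem 3 gives the purifying system to the end-user. Related arguments appear in Renes's duality of channels [17] and in quantum conditional disclosure of secrets [18].

*Proof of Theorem 3.* We use the following consequence of the Schmidt decomposition. For bipartite vectors, $\operatorname{Tr}_X|\psi\rangle\langle\psi'|=0$ holds if and only if their marginals on $X$ have orthogonal supports.

Let $\rho_s$, $s\in\mathbb Z_{\mathsf m}$, be the states of the given protocol, and let $|\psi_s\rangle$ purify $\rho_s$ with a system $E_1$. For $t\in\mathbb Z_{\mathsf m}$, define
$$|\Psi_t\rangle=\mathsf m^{-1/2}\sum_se^{2\pi ist/\mathsf m}|\psi_s\rangle|s\rangle_{E_2}.$$
The new protocol encodes $t$ in this state. The end-user holds $E'=E_1E_2$, and $E$ is discarded.

Let $B\in\mathfrak B$. The marginal $\rho_{s,BE}$ does not depend on $s$, so for $t\ne t'$,
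$$\operatorname{Tr}_{B^cE'}|\Psi_t\rangle\langle\Psi_{t'}|=\frac1{\mathsf m}\sum_se^{2\pi is(t-t')/\mathsf m}\rho_{s,BE}=0.$$
Hence $B^c$ and $E'$ determine $t$ without error.

Let $A\in\mathfrak A$. Correctness gives $\operatorname{Tr}_{AE}|\psi_s\rangle\langle\psi_{s'}|=0$ for $s\ne s'$. Hence the marginal of $|\Psi_t\rangle$ on $A^cE'$ does not depend on $t$. In particular, its marginal on $E'$ does not depend on $t$, so these states form an EASS protocol. ∎

### B. CQSS protocol without prior entanglement

When the original protocol is classical, its dual can be realized with independent classical keys and one quantum state. This allows all parabolas to reuse the same keys. We start from the following classical protocol.

**Lemma 8.** *For arbitrarily large $\ell$, there are distributions $\mu_s$, $s\in\mathbb F_2^\ell$, on $(\mathbb F_2^{2\ell})^V$ with the following properties.*

- **(D1)** *Their marginals on each non-spanning set coincide.*
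- **(D2)** *Their marginals on each spanning set have disjoint supports.*
- **(D3)** *The union of their supports has at most $2^{2d^k\ell}$ elements.*

Perfect sharing for the spanning sets of an almost entropic matroid is also the method of [12]. Since we need the joint bound (D3), we give a full proof in Appendix D.

Let $\bar\mu=2^{-\ell}\sum_s\mu_s$. For $c$ in its support, let $\sigma(c)$ be the unique $s$ with $\mu_s(c)>0$. For $x\in(\mathbb F_2^{2\ell})^V$ and $t\in\mathbb F_2^\ell$, define
$$|\psi(x,t)\rangle=\sum_c\sqrt{\bar\mu(c)}\,(-1)^{c\cdot x+\sigma(c)\cdot t}|c\rangle.$$
By (D3), this state can be stored in $2d^k\ell$ qubits.

**Lemma 9.** *Let $T\subset V$ and $J=V\setminus T$. If $J$ is not spanning, then $t$ can be decoded without error from $x_T$ and $|\psi(x,t)\rangle$. If $J$ is spanning, then the state averaged over uniform $x_J$ does not depend on $t$.*

*Proof.* Let $x_T=x'_T$ and $t\ne t'$. Then
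$$\langle\psi(x,t)|\psi(x',t')\rangle=2^{-\ell}\sum_s(-1)^{s\cdot(t+t')}\sum_c\mu_s(c)(-1)^{c_J\cdot(x_J+x'_J)}.$$
If $J$ is not spanning, the inner sum does not depend on $s$ by (D1), and the expression vanishes. Thus, for fixed $x_T$, different values of $t$ give orthogonal subspaces.

Averaging over $x_J$ removes all entries $(c,c')$ of the density matrix with $c_J\ne c'_J$. If $J$ is spanning, (D2) gives $\sigma(c)=\sigma(c')$ for the remaining entries. They are therefore independent of $t$. ∎

Take $L=n$ and $g=d^k$. Let $\mathfrak B_0$ consist of the complements of the spanning sets, and let $\mathfrak A_0$ consist of all other sets. The lift is perfect.

To verify (B1), let $\rho(v|I)=1$. Extend a maximal independent subset of $I$, together with $v$, to a basis $C$ of the matroid. Then $J=I\cup(C\setminus\{v\})$ is not spanning, whereas $J\cup\{v\}$ is. So $B=V\setminus(J\cup\{v\})$ satisfies (B1).

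**Protocol 2: CQSS protocol**

- **STEP 1. Preparation:** Take $\ell$ from Lemma 8 with $2^\ell>L^6$, and fix distinct nonzero $\alpha_p\in\mathbb F_{2^\ell}$. The dealer draws independent uniform $x_u\in\mathbb F_2^{2\ell}$ for $u\in\mathcal K$, and $\xi,a_{p,i}\in\mathbb F_{2^\ell}$ for $p\in\mathcal P$ and $i\in[g]$.
- **STEP 2. Share generation:** For the secret $s$, put $x^p=(x_{p\langle v\rangle})_{v\in V}$ and $t_p=s+\sum_ia_{p,i}$. The dealer prepares $|\psi(x^p,t_p)\rangle$ in $g$ blocks of $2\ell$ qubits. Member $i$ of $G_p$ receives block $i$, $a_{p,i}$, and $s+\alpha_p\xi$. Key holder $u$ receives $x_u$.
- **STEP 3. Decoding:** A set meeting two groups solves two linear equations for $s$. A set $A\supset G_p$ with $A^p\in\mathfrak A_0$ obtains $t_p$ by Lemma 9 and subtracts $\sum_ia_{p,i}$.

*Proof of Theorem 2.* Protocol 2 has zero error by Lemma 9, and each share has at most $4\ell$ qubits.

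Let $B\in\mathfrak B$. If $B$ meets no group, it holds only keys. Otherwise it meets exactly one group $G_p$, and $s+\alpha_p\xi$ is uniform and independent of its other data. If $B$ misses a member of $G_p$, then $t_p$ is uniform given the keys and the values $a_{p,i}$ held by $B$, whatever $s$ is. If $G_p\subset B$, then $V\setminus B^p$ is spanning, and the second part of Lemma 9 applies. In every case the state of $B$ does not depend on $s$. This proves (A1).

By (7), $N\le2d^kL^6$. By (9), the average classical share is at least
$$\frac{L^6(d+12)^k}{3N}\ge\frac16\,(1+12/d)^k$$
times as long as the secret. Now (10) gives (A2) for large $k$. ∎

*Proof of Corollary 1.* Add a player $0$ to the above structure. Declare the sets $A\cup\{0\}$ with $A\in\mathfrak A$ qualified, and all other sets forbidden.

Encrypt the $\ell$-qubit secret with the quantum one-time pad [19] and give the result to player $0$. Share the $2\ell$-bit key by two independent runs of Protocol 2. A qualified set can decrypt. A forbidden set either lacks the encrypted state or has no information on the key.

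For a classical protocol, apply Proposition 1 with $X_0$ equal to the share of player $0$. Condition (8) holds as in Corollary 2, and (A2) follows as above. ∎

## IX. Conclusion

We have shown that the factor two in quantum SS and SPIR is a property of linear protocols. For general protocols, the advantage in rate can grow polynomially with the number of participants. By the characterization in [5], the protocols of Theorems 1 and 2 also outperform all linear quantum protocols for the same tasks by a polynomial factor, including the entanglement-assisted ones. The SPIR advantage needs no entanglement, so it does not come from dense coding.

Several questions remain. Our exponent is very small, and our access structures are built for the proof. The distributions in Lemmas 5 and 8 are obtained by random choice, and we make no claim of computational efficiency. It is open whether Theorem 1 holds with zero error or for a perfect access structure. It is also open whether the advantage in rate can be superpolynomial.

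## Appendix A. Proof of Lemma 2

By induction, (5) is integer-valued and at most one on singletons. Its value on $V_{k+1}$ is $d^k\min_U\{r(U)+d(5-|U|)\}=d^{k+1}$. Almost entropic functions are monotone and submodular. It therefore suffices to prove the following claim, and to apply it with $f=d^kr$ and with each $f_j$ a direct sum of $d$ copies of $\rho_k$.

**Claim.** *Let $f$ be almost entropic on $[5]$, and let $f_1,\dots,f_5$ be almost entropic on disjoint sets $E_1,\dots,E_5$. Write $A_j=A\cap E_j$. Then*
$$\tilde f(A)=\min_{U\subset[5]}\Big\{f(U)+\sum_{j\notin U}f_j(A_j)\Big\}$$
*is almost entropic.*

The formula is continuous and positively homogeneous in $(f,f_1,\dots,f_5)$. We may therefore assume that all six functions are entropic.

Let $Y=(Y_1,\dots,Y_5)$, with distribution $P$, consist of $T$ independent copies of a vector realizing $f$. Let $P_j$ be the $T$-fold product of a distribution realizing $f_j$. For every $j$ and every value $y$ of $Y_j$, draw $C_j(y)$ from $P_j$, independently of everything else. Call this table $C$, and put $X=(C_j(Y_j))_{j\in[5]}$. We show that $H(X_A|C)/T\to\tilde f(A)$, which proves the claim.

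For every $U$,
$$H(X_A|C)\le H(Y_U)+\sum_{j\notin U}H(X_{A_j})=T\Big(f(U)+\sum_{j\notin U}f_j(A_j)\Big).$$

For the reverse bound, write $H(X_A|C)=\mathbb E[-\log\pi]$, where
$$\pi=\sum_{y'}P(y')\prod_j\mathbf 1\big[C_j(y'_j)_{A_j}=X_{A_j}\big].$$
Given $(Y,X)$, the entries $C_j(y'_j)$ with $y'_j\ne Y_j$ are still independent with distributions $P_j$. Grouping the values $y'$ by $U=\{j:y'_j=Y_j\}$ gives
$$\mathbb E[\pi\,|\,Y,X]\le\sum_UP(Y_U)\prod_{j\notin U}P_j(X_{A_j}),$$
where $P$ and $P_j$ also denote their marginals. There are 32 terms, so Jensen's inequality gives
$$H(X_A|C)\ge\mathbb E\min_U\Big\{-\log P(Y_U)-\sum_{j\notin U}\log P_j(X_{A_j})\Big\}-5.$$
After division by $T$, each expression in braces converges in mean to $f(U)+\sum_{j\notin U}f_j(A_j)$, by the law of large numbers. ∎

## Appendix B. Preparation for the proofs of Lemmas 5 and 8

We use the type-class construction of Chan and Yeung [20]. For $\Omega\subset\prod_{v\in V}\Omega_v$, let $\Omega_A$ denote its projection on $A$.

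**Lemma 10.** *For arbitrarily large $\lambda$, there are a finite set $\Omega\subset\prod_{v\in V}\Omega_v$ and a finite group, acting coordinatewise and transitively on $\Omega$, such that*
$$\big|\log|\Omega_A|-\lambda\rho(A)\big|\le0.1\lambda\qquad(A\subset V).$$

*Proof.* By Lemma 2 and continuity of entropy, there are a distribution with rational probabilities and an integer $t$ such that $|H(X_A)/t-\rho(A)|\le0.05$ for all $A$. Let $T$ be a large multiple of the denominators of these probabilities. Let $\Omega$ be the set of length-$T$ sequences having exactly this empirical distribution.

The symmetric group on the $T$ positions acts as required. The set $\Omega_A$ is the type class of the marginal on $A$, so $\log|\Omega_A|=TH(X_A)-O(\log T)$. Take $\lambda=T/t$. ∎

By transitivity, a uniform element of $\Omega$ has a uniform projection on every $\Omega_A$, and all fibres of $\Omega_{I\cup\{v\}}\to\Omega_I$ have the same size. In the next two appendices, $\lambda$ is large and $\ell=\lfloor0.7\lambda\rfloor$.

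## Appendix C. Proof of Lemma 5

Let $\omega$ be uniform on $\Omega$, and choose uniformly random functions $h_v:\Omega_v\to\mathbb F_2^\ell$. Suppose that $\rho(v|I)=1$. Given $\omega_I$, the variable $\omega_v$ is uniform on a set of size $M=|\Omega_{I\cup\{v\}}|/|\Omega_I|\ge2^{0.8\lambda}$.

Over the choice of $h_v$, the conditional probability of each value of $h_v(\omega_v)$ has mean $2^{-\ell}$ and variance at most $2^{-\ell}/M$. Its expected total variation distance from uniform is thus at most $\frac12\sqrt{2^\ell/M}\le2^{-0.05\lambda}$.

Average over $\omega_I$ and sum over the at most $n2^n$ pairs $(I,v)$. For large $\lambda$, some choice of the functions makes all these averaged distances at most $\eta/2$. Let $\mu$ be the distribution of $c=(h_v(\omega_v))_{v\in V}$. Since $c_I$ is a function of $\omega_I$, (C2) follows. Condition (C1) follows from $\log|\Omega|\le1.1d^k\lambda\le2d^k\ell$. ∎

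## Appendix D. Proof of Lemma 8

By Carathéodory's theorem, there is a distribution $\nu$ on $\Omega$ whose marginal on every non-spanning set $B$ is uniform on $\Omega_B$, and whose support satisfies
$$|\operatorname{supp}\nu|\le1+\sum_{B\text{ non-spanning}}|\Omega_B|\le2^{\,n+(d^k-0.9)\lambda}.$$
For each $s\in\mathbb F_2^\ell$, let $\nu_s$ be the translate of $\nu$ by an independent uniform group element. All the $\nu_s$ have exactly the same marginals on non-spanning sets.

For a spanning set $A$ and $a\in\Omega_A$, let $\mathcal L(A,a)$ be the list of those $s$ for which $a$ has positive probability under $\nu_s$. By transitivity, each $s$ belongs to this list with probability at most
$$|\operatorname{supp}\nu|/|\Omega_A|\le2^{\,n-0.8\lambda},$$
independently of the others. Put $b=10d^k+2$. The list has at least $b$ elements with probability at most $2^{(n-0.1\lambda)b}$. There are at most $2^{\,n+(d^k+0.1)\lambda}$ pairs $(A,a)$. For large $\lambda$, a union bound lets us fix the translates so that every list has fewer than $b$ elements.

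To share $s$, draw $\omega$ from $\nu_s$ and give $\omega_v$ to $v$. In addition, for each spanning set $A$, take the position of $s$ in $\mathcal L(A,\omega_A)$ and split it into fresh additive shares modulo $b$ among the members of $A$.

Every spanning set can then recover $s$, which gives (D2). A non-spanning set contains no spanning set, so its additional shares are uniform and independent of $(s,\omega)$. This gives (D1).

The total length of the additional shares does not depend on $\lambda$. Each complete share therefore has at most $1.1\lambda+O(1)\le2\ell$ bits. The logarithm of the number of possible share vectors is at most $1.1d^k\lambda+O(1)\le2d^k\ell$, which gives (D3). ∎
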